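# Exact MaxWeight Scheduling in Near-Linear Time for Full-duplex Channel Probing under Group Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Full-duplex base station can serve users whose channels it knows while it probes further users. For $N$ users in $I$ interference groups, Qian, Wu, Zheng, Srinivasan and Shroff gave an exact MaxWeight policy of complexity $O((N/I)^I)$, and an $O(N\log N)$ greedy policy that guarantees $2/3$ of the throughput region. We remove this trade-off. For any number of groups, we compute an exact MaxWeight schedule in $O(\min\{N\log n,\ N+n\log^2 n\})$ operations, where $n\le N$ is the largest number of users that can be probed in a time-slot. The resulting policy is throughput optimal for arrivals that are i.i.d. over time with finite variance. We also show that the greedy policy can lose a fraction of the throughput approaching $1/3$ when arrivals are correlated across users, and we describe the whole throughput region by a small linear program. Beyond the group model, we give a polynomial-time approximation scheme for the maximum weight on unit-disk interference graphs. On arbitrary graphs, the best constant factor achievable in deterministic polynomial time is $1/2$, assuming the Almost-Exponential Time Hypothesis.

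## I. Introduction

Multi-user MIMO delivers its multiplexing gain only after the base station (BS) has learned the users' channels. With many users, learning takes up much of the coherence time. A Full-duplex BS can hide part of this cost: having probed Alice, it can send her data while probing Bob, unless Bob's probe interferes with her reception. Qian et al. [1] call this *concurrent channel probing and data transmission*. They formulated the problem of deciding whom to probe, and in which order.

In their model, $N$ users form $I$ groups and a probe blocks only its own group. Their MaxWeight algorithm [1, Theorem 2] enumerates how many users to take from each group, so it is exponential in $I$. Their Marginal Gain-based Greedy (MGG) algorithm takes $O(N\log N)$ time but guarantees only $2/3$ of the throughput region [1, Theorem 3]. One is left to ask: *Can an exact MaxWeight schedule be found as fast as the greedy one, however many groups there are?*

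We show that it can. We bill each user in advance for blocking all longer queues in its group, whether or not they are scheduled. This never overestimates the weight of a longest-queue-first schedule, and it is exact at an optimum. The interference terms then disappear, leaving a structured assignment problem.

Let $n\le N$ be the largest number of users that can be probed in a time-slot. Our results are the following, with stability understood for time-i.i.d. arrivals of finite variance.

- We compute an exact MaxWeight schedule in $O(\min\{N\log n,\ N+n\log^2n\})$ operations for every $I$. This raises the guarantee from $2/3$ to $1$ with no increase in the order of complexity. Among comparison-based algorithms, the worst-case running time is optimal when $N=O(n)$ or $N=\Omega(n\log^2 n)$.
- We prove that $2/3$ is the worst-case *throughput* ratio of MGG when arrivals may be correlated across users. In [1], tightness was shown only for the weight in one time-slot.
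- We characterize the throughput region by a linear program with $Nn$ variables.
- For symmetric interference graphs of VC dimension $d$, we approximate the maximum weight within $1-\varepsilon$ using $N^{O(d/\varepsilon^2)}$ linear programs. For arbitrary graphs, $1/2$ is the deterministic polynomial-time threshold under the Almost-Exponential Time Hypothesis (Almost-ETH).

Section II reviews earlier work and Section III gives the model. Section IV presents the exact algorithm, and Section V analyzes MGG. Sections VI and VII treat the throughput region and general interference. Section VIII concludes.

## II. Related Work

Transmission during Full-duplex training has been analyzed at the physical layer in [2], [3]. The queueing formulation is due to [1], and we know of no later improvement of its two algorithms. The link between weight and throughput is classical [4], [5]. Randomized pick-and-compare policies [6] attain full throughput with little work per slot, but they may need exponentially many slots to find a MaxWeight schedule. Our algorithm finds one in every slot.

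The closest algorithmic work is by Domaniç and Plaxton [7], who schedule $p$ unit jobs with rejection penalties in $O(p\log p)$ time. Our Algorithm 1 is their method in the present notation, and we include its proof for completeness. What is new is the reduction of the interference problem to theirs, and the pruning in Algorithm 2, which avoids sorting all users. The pruning uses the classical exchange property of assignments [8] and is similar in spirit to selection from sorted lists [9].

The arrival process in Section V adapts an idea of Joo, Lin and Shroff [10]. Section VII uses the exhaustive sampling of Arora, Karger and Karpinski [11]. Related sampling arguments appear for small dense subgraphs in [12] and for quadratic assignment with bounded VC dimension in [13]. Our inapproximability result is a reduction from a theorem of Manurangsi [14].

## III. System Model

### A. Channel Model

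A time-slot has $K\ge2$ mini-slots. The BS can probe one user per mini-slot, and the channel it learns stays valid until the time-slot ends. In each mini-slot, every previously probed user that is not blocked can receive one packet.

We also allow a limit $M\ge1$ on the number of probed users, such as the number of BS antennas. The model of [1] is the case $M=K$. Put $n=\min\{N,K,M\}$.

### B. User Groups

The user set $\mathcal N$ is partitioned into $I$ nonempty groups, and $g(u)$ is the group of user $u$. While $u$ is being probed, exactly the users of $g(u)$ are blocked.

### C. Traffic Model

With arrivals $A_u[t]$ and service $R_u[t]$, the queues follow
$$Q_u[t+1]=\max\{Q_u[t]+A_u[t]-R_u[t],\,0\}.$$
In all stability statements, the arrival vectors are i.i.d. over time, with mean $\lambda$ and finite second moments. Their coordinates may be dependent.

### D. Scheduling Policy

A schedule is a vector $\mathbf f=(u_1,\dots,u_K)$, chosen from $Q[t]$. An entry $0$ marks a mini-slot without a probe, and $g(0)=0$ is a group containing no user. The nonzero entries are distinct users, at most $n$ of them. Unscheduled users have rate $0$, and
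$$R^{\mathbf f}_{u_i}=\sum_{j=i+1}^K\mathbf 1\{g(u_j)\ne g(u_i)\},\qquad w(\mathbf f)=\sum_uQ_uR_u^{\mathbf f},\qquad w^*=w^*(Q)=\max_{\mathbf f}w(\mathbf f).$$

The system is *stable* if some finite set of positive recurrent states is reached almost surely from every initial state. The *optimal throughput region* $\Lambda$ consists of the vectors $\lambda\ge0$ that lie below a convex combination of the vectors $R^{\mathbf f}$. No policy is stable outside $\Lambda$. We use the following standard fact.

**Theorem 1** ([4], [5]). *Let $0<\gamma\le1$. A queue-length-based policy that always achieves $w(\mathbf f)\ge\gamma w^*$ is stable whenever $\lambda+\delta\mathbf 1\in\gamma\Lambda$ for some $\delta>0$.*

Indeed, the drift of $\frac12\|Q\|_2^2$ is at most a constant minus $\delta\sum_uQ_u$. A policy with this stability property for $\gamma=1$ is *throughput optimal*.

Running times count arithmetic operations and comparisons. In asymptotic bounds, $\log x$ means $\log_2(1+x)$.

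## IV. Optimal Scheduling Policy

### A. Algorithm Description

Order the users by decreasing queue-length, with any fixed rule for ties, and write $u\prec v$ if $u$ comes first. For $S=\{s_1\prec\dots\prec s_m\}$ with $m\le n$, let $\mathbf f(S)=(s_1,\dots,s_m,0,\dots,0)$.

**Definition 1** (*Charged weight*). The charge of user $u$, and the charged weight of a set $S=\{s_1\prec\dots\prec s_m\}$ of any size, are
$$c_u=\sum_{v\prec u,\ g(v)=g(u)}Q_v,\qquad F(S)=\sum_{j=1}^m\big[(K-j)Q_{s_j}-c_{s_j}\big].$$
For $P\subseteq\mathcal N$, let $\operatorname{opt}(P)=\max\{F(S):S\subseteq P,\ |S|\le n\}$.

The charge does not depend on $S$. Hence, for $|S|\le n$, the rearrangement inequality gives
$$F(S)=\max_{\sigma}\sum_{u\in S}\big[(K-\sigma(u))Q_u-c_u\big],\tag{1}$$
where $\sigma$ ranges over injections $S\to\{1,\dots,n\}$.

Algorithm 1 maximizes $F$ within a pool $P$. It maintains a list whose first $j$ users form a best set of size $j$. The number $\Delta_j$ is the gain from size $j-1$ to size $j$. The list gives the order of selection, which may differ from the order of probing.

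**Algorithm 1: SELECT($P$)**

1. Start with an empty list.
2. For each $u\in P$, in the order $\prec$:
   - Let $\ell$ be the length of the list, and write $e_j=(K-j)Q_u-c_u$.
   - Find the least $k\le \ell$ with $e_k>\Delta_k$. If there is none, set $k=\ell+1$.
   - Insert $u$ at position $k$ with gain $e_k$. Subtract $Q_u$ from the gain of every entry behind it.
3. Return those of the first $n$ entries that have positive gain.

Algorithm 2 calls SELECT only on pools of size $O(n)$. As soon as one user of a group is rejected, it stops reading that group.

**Algorithm 2: Exact MaxWeight schedule**

1. Keep the $\min\{I,n\}$ groups whose first users come earliest in $\prec$. In each, keep the first $n$ users (all, if there are fewer) in a heap. Mark these groups *open*, and set $S=\emptyset$.
2. While some group is open, perform a *round*:
   - Set $P=S$. Make passes over the open groups with nonempty heaps. In each pass, move the first user of each such heap into $P$, computing its charge from a running sum for the group. Stop after the first pass that leaves $|P\setminus S|\ge2n$ or all open heaps empty.
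   - Set $S=\text{SELECT}(P)$.
   - Close every group that has a user in $P\setminus S$ or an empty heap.
3. Return $\mathbf f(S)$.

For example, let $K=M=4$, and take three groups with queue-lengths $\{10,9\}$, $\{8\}$ and $\{7\}$. The successive gain lists are $(30)$, $(30,8)$, $(30,16,0)$ and $(30,16,7,-7)$. The algorithm probes the queues $10,8,7$ and obtains weight $53$. MGG obtains $46$.

### B. Performance Analysis

**Theorem 2.** *For all $N,K,M$, all group assignments and all real $Q\ge0$, Algorithm 2 returns a schedule of weight $w^*$. Its running time is*
$$O\big(N+n\log n\cdot\min\{N/n,\ \log I,\ \log n\}\big).$$
*In particular, it is throughput optimal, and its running time is both $O(N\log n)$ and $O(N+n\log^2n)$.*

*Proof.* The proof has two parts, correctness and running time.

**Part 1.** We first show that charging loses nothing, and that SELECT is correct.

**Lemma 1.** *If $|S|\le n$, then $F(S)\le w(\mathbf f(S))$. Moreover, $\operatorname{opt}(\mathcal N)=w^*$.*

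*Proof.* See Appendix A.

**Lemma 2.** *SELECT($P$) returns a set attaining $\operatorname{opt}(P)$, in $O(|P|\log|P|)$ operations.*

*Proof.* See Appendix B.

Say that $u$ *dominates* $v$ if $Q_u\ge Q_v$ and $c_u\le c_v$. Every user dominates itself and the later users of its group. The next two lemmas justify discarding users.

**Lemma 3.** *If $|T|\le n$, $v\in T$, $u\notin T$, and $u$ dominates $v$, then $F(T-v+u)\ge F(T)$.*

*Proof.* In (1), give $u$ the position $j$ of $v$, and use $K-j\ge0$. ∎

**Lemma 4.** *Let $P\subseteq U\subseteq\mathcal N$, and let $S$ attain $\operatorname{opt}(P)$. Let $X\subseteq U\setminus S$, and suppose that each user of $X$ is dominated by a user of $P\setminus S$. Then $\operatorname{opt}(U\setminus X)=\operatorname{opt}(U)$.*

*Proof.* See Appendix C.

Between rounds, let $U$ consist of $S$ and the users in the heaps of open groups. We claim that $\operatorname{opt}(U)=w^*$ throughout.

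A user $v$ discarded in Step 1 is dominated by $n$ kept users. If its group is kept, these are the first $n$ users of that group. Otherwise they are the first users of the $n$ kept groups, whose charges are zero. A set of size at most $n$ that contains $v$ omits one of these users, so Lemma 3 lets us replace $v$ by a kept user. Repeating this and applying Lemma 1 proves the claim after Step 1.

In a round, the users leaving $U$ are those of $P\setminus S$ and later users of their groups. By Lemmas 2 and 4, $\operatorname{opt}(U)$ does not change, which proves the claim.

At termination $U=S$, and $F(S)=\operatorname{opt}(S)$ because $S$ was optimal in the last pool. Hence $w(\mathbf f(S))\ge F(S)=w^*$.

**Part 2.** Step 1 takes $O(N)$ operations, using linear-time selection [15] and heap construction.

At most $n$ groups are open, so a round reads fewer than $3n$ users and $|P|<4n$. Each heap has at most $n$ users. By Lemma 2, a round therefore costs $O(n\log n)$, as does Step 3.

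Consider a round other than the last, starting with $\alpha$ open groups. It reads at least $2n$ users, so it makes $b\ge2n/\alpha$ passes. A group that stays open supplied a user in every pass, and all $b$ of them lie in the new set $S$. So at most $n/b\le\alpha/2$ groups stay open. The number of rounds is thus at most
$$1+\min\{N/(2n),\ \log_2\min\{I,n\}\}.$$
This gives the running time. Throughput optimality follows from Theorem 1. ∎

**Remark 2.1.** If user $u$ receives a known number $r_u$ of packets per mini-slot, running the algorithm on the weights $r_uQ_u$ again gives an exact MaxWeight schedule.

**Proposition 1.** *A deterministic algorithm that selects its output by comparing arithmetic expressions in the queue-lengths needs $\Omega(N+n\log n)$ operations to find a MaxWeight schedule, in the worst case over queues and group assignments.*

*Proof.* Take singleton groups and distinct positive queue-lengths. Every optimal schedule begins with the $n'=\min\{n,K-1\}$ longest queues in decreasing order. The decision tree therefore has at least $n'!$ leaves, where $n'\ge n-1$. The algorithm must also read the queue of every user that it does not place first, since an unread queue could be the longest. ∎

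Thus Algorithm 2 is optimal in this model when $N=O(n)$ or $N=\Omega(n\log^2n)$. In between, it is within a factor $O(\log n)$ of optimal.

## V. Throughput of the Greedy Policy

Here $M=K$. MGG scans the users by decreasing queue-length. It places $u$ in the next free position $j\le K$ if the marginal gain is nonnegative. This gain is $(K-j)Q_u$ minus the total queue-length already scheduled from $g(u)$.

Supported by simulations, Qian et al. conjectured informally that MGG is close to optimal. In the worst case it is not, so no better analysis of MGG could give Theorem 2.

**Theorem 3.** *Let $K=2^r\ge4$, and take $K$ groups of $K/2$ users each. Put $\nu=(K-1)/K$ and $\gamma_K=2(K+1)/(3K)$. Then $\nu\mathbf 1\in\Lambda$. For every $\gamma\in(\gamma_K,1)$, there is a bounded arrival process with mean $\gamma\nu\mathbf 1$, i.i.d. over time but correlated across users, under which Algorithm 2 is stable and MGG is unstable for every tie-breaking rule.*

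*Proof.* Probing $K-1$ users from distinct groups gives total rate $K(K-1)/2$. Averaging over all such schedules, with $N=K^2/2$, shows $\nu\mathbf 1\in\Lambda$. Stability of Algorithm 2 then follows from Theorem 2.

We now make the one-slot example of [1, Proposition 1] recur forever. Choose sets $B_1,\dots,B_r$ inside $r$ distinct groups, with $|B_k|=K/2^k$. Define $a_u=|B_k|$ for $u\in B_k$, and $a_u=0$ elsewhere. Call such a vector $a$ a *pattern*.

Suppose $Q=z\mathbf 1+a$ with $z\ge0$. MGG scans $B_1,\dots,B_r$ first, in this order. If all earlier users were accepted, the $i$th user $u$ of $B_k$ is considered at position $K-2|B_k|+i$. Its marginal gain is
$$Q_u(2|B_k|-2i+1)>0.$$
So all $K-1$ of these users are accepted. In the last position, users of the $r$ chosen groups have negative marginal gain. Any other user placed there has rate zero and blocks nobody. Exactly $|B_k|$ mini-slots follow the block $B_k$, so the service vector is $a$.

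Let $A[t]=a[t]+\xi[t]\mathbf 1$. Here the $a[t]$ are uniformly random patterns, the $\xi[t]$ are Bernoulli with mean $(\gamma-\gamma_K)\nu$, and all are independent. A pattern has total $\sum_k(K/2^k)^2=(K^2-1)/3$. By symmetry, $\mathbb E\,a[t]=\gamma_K\nu\mathbf 1$, so $\mathbb E A[t]=\gamma\nu\mathbf 1$.

Start with $Q[0]$ equal to a pattern. By induction,
$$Q[t+1]=a[t]+\Big(\sum_{s=0}^t\xi[s]\Big)\mathbf 1.$$
Every queue tends to infinity almost surely, so MGG is unstable. ∎

Since $\gamma_K\to2/3$, the throughput guarantee of [1, Theorem 3] is tight. We make no claim about MGG when arrivals are independent across users.

## VI. Capacity Region and Full-duplex Gain

In [1], the capacity is evaluated for equal group sizes and equal arrival rates. Lemma 1 gives it in general.

Given $\lambda\ge0$, label the $N_g$ users of group $g$ so that $\lambda_{g,1}\ge\dots\ge\lambda_{g,N_g}$. Let $\mathcal X$ be the set of nonnegative $N\times n$ matrices whose row and column sums are at most $1$.

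**Theorem 4.** *We have $\lambda\in\Lambda$ if and only if some $x\in\mathcal X$ satisfies, for every group $g$ and every $1\le k\le N_g$,*
$$\sum_{i=1}^k\lambda_{g,i}\le\sum_{i=1}^{N_g}\sum_{j=1}^n x_{(g,i),j}\Big[(K-j)\mathbf 1\{i\le k\}-\min\{i-1,k\}\Big].\tag{2}$$

*Proof.* By separation, $\lambda\in\Lambda$ if and only if $Q\cdot\lambda\le w^*(Q)$ for all $Q\ge0$. Permuting $Q$ within a group does not change $w^*(Q)$. By rearrangement, it suffices to test those $Q$ that are nonincreasing along the labels of each group.

Let $q^{g,k}$ be the indicator vector of users $(g,1),\dots,(g,k)$. Up to scaling, the nonzero test vectors form the convex hull $\mathcal Q$ of the $q^{g,k}$. For $Q\in\mathcal Q$, break ties along the labels. Then $c_{g,i}=\sum_{i'<i}Q_{g,i'}$ is linear in $Q$, so
$$\Phi(Q,x)=\sum_{u,j}x_{u,j}\big[(K-j)Q_u-c_u\big]$$
is bilinear.

The vertices of $\mathcal X$ are partial matchings. By (1) and Lemma 1, $\max_{x\in\mathcal X}\Phi(Q,x)=w^*(Q)$. The minimax theorem now shows that $\lambda\in\Lambda$ exactly when a single $x$ satisfies $\Phi(Q,x)\ge Q\cdot\lambda$ for all $Q\in\mathcal Q$. It suffices to check $Q=q^{g,k}$, which gives (2). ∎

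The Half-duplex region is the case $I=1$, since consecutively probing $m$ users of one group gives each of them rate $K-m$. The Full-duplex gain in any direction is therefore the ratio of the values of two linear programs.

## VII. General Interference

Let $M=K$, and let interference be given by an undirected graph $G$ on the users. A probe blocks the neighbors of the probed user. The group model is the case of disjoint cliques.

A set $X$ is *shattered* by a family of sets if every subset of $X$ is the intersection of $X$ with a member of the family. The *VC dimension* is the largest size of a shattered set. Let $d\ge1$ bound the VC dimension of the closed neighborhoods of $G$. For unit-disk graphs we may take $d=3$, the VC dimension of disks in the plane. For every graph we may take $d=O(\log N)$.

Almost-ETH [14] states that for no constant $\beta>0$ can 3SAT on $v$ variables be solved in deterministic time $O(2^{v^{1-\beta}})$.

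**Theorem 5.** *Let queue-lengths be integers, and fix a rational $\varepsilon\in(0,1/2)$.*

*(a) A schedule of weight at least $(1-\varepsilon)w^*$ can be found by solving and rounding $N^{O(d/\varepsilon^2)}$ linear programs of polynomial size.*

*(b) Computing $w^*$ is NP-hard, even on unit-disk graphs.*

*(c) On every graph, probing the $\min\{N,\lfloor K/2\rfloor\}$ longest queues gives weight at least $w^*/2$. Under Almost-ETH, no deterministic polynomial-time algorithm guarantees $(1/2+\varepsilon)w^*$ on all graphs.*

*Proof.* Let $D_u$ consist of the neighbors of $u$ and the users $v\prec u$. Define
$$W(x)=\sum_uQ_ux_u\Big(K-1-\sum_{v\in D_u}x_v\Big),\qquad x\in[0,1]^N.$$

**Lemma 5.** *There is a set $S^*$ with $|S^*|\le K-1$ and $w^*=w(\mathbf f(S^*))=W(\mathbf 1_{S^*})$. From any rational $x\in[0,1]^N$, a schedule of weight at least $W(x)$ can be found in polynomial time.*

*Proof.* See Appendix D.

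**Lemma 6.** *The schedule in (c) has weight at least $w^*/2$. Moreover, $K\sum_{u\in S^*}Q_u\le4w^*$.*

*Proof.* See Appendix E.

**Part (a).** Assume $w^*>0$, and put $\eta=\varepsilon/8$.

For a set $X$ of size $p\ge d$, the intersection $D_u\cap X$ is determined by two things. One is the intersection of $X$ with the closed neighborhood of $u$. The other is the position of $u$ relative to $X$ in $\prec$, for which there are $2p+1$ possibilities. By Sauer's lemma, there are at most $(2p+1)(ep/d)^d$ such intersections. Hence $\{D_u\}$ has VC dimension $O(d)$.

We use the following sampling theorem [16]. For a family of VC dimension $O(d)$ and a finite nonempty set, there is a sequence of $s=O(d/\eta^2)$ elements of the set in which the frequency of every member of the family is within $\eta$ of its proportion of the set.

Enumerate all $m\in\{1,\dots,N\}$ and all $(v_1,\dots,v_s)\in\mathcal N^s$. For each choice, set
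$$L_u=\frac ms\,|\{i:v_i\in D_u\}|+\eta K,$$
and solve
$$\max_{x\in[0,1]^N}\ \sum_uQ_ux_u(K-1-L_u)\quad\text{subject to}\quad\sum_{v\in D_u}x_v\le L_u\ \text{ for all }u.$$
For every feasible $x$, the objective is at most $W(x)$. Round each solution by Lemma 5, and keep the best schedule.

When $m=|S^*|$ and the sequence is the one given by the sampling theorem for $S^*$, we have
$$|D_u\cap S^*|\le L_u\le|D_u\cap S^*|+2\eta K\quad\text{for all }u.$$
Then $\mathbf 1_{S^*}$ is feasible. By Lemma 6, its objective is at least
$$w^*-2\eta K\sum_{u\in S^*}Q_u\ge(1-\varepsilon)w^*.$$

**Part (b).** Let $Q=\mathbf 1$, and let $e_G(S)$ count the edges of $G$ inside $S$. Write $\bar G$ for the complement of $G$. For $|S|=m\le K$,
$$w(\mathbf f(S))=\sum_{j=1}^m(K-j)-e_G(S)=m(K-m)+e_{\bar G}(S).\tag{3}$$
So $w^*=\binom K2$ exactly when $G$ has an independent set of size $K-1$. Deciding this is NP-hard on unit-disk graphs [17].

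**Part (c).** The first claim is in Lemma 6. For the second, we use [14, Theorem 1]. Under Almost-ETH, no polynomial-time algorithm, given an $N$-vertex graph $H$ and an integer $k\le N$, can distinguish these cases:

- $H$ contains a $k$-clique.
- Every $k$ vertices of $H$ span at most $\theta\binom k2$ edges, where $\theta=2^{-\sqrt{\log_2N}}$.

Take $G=\bar H$, $K=k$ and $Q=\mathbf 1$. By (3), $w^*\ge\binom k2$ in the first case. In the second, (3) and Lemma 5 give
$$w^*\le\frac{k^2}4+\theta\binom k2=\Big(\frac{k}{2(k-1)}+\theta\Big)\binom k2.$$
This is less than $(1/2+\varepsilon)\binom k2$ once $k$ exceeds a constant depending on $\varepsilon$. Smaller $k$ can be handled by enumeration. A $(1/2+\varepsilon)$-approximation would therefore distinguish the two cases. ∎

**Remark 5.1.** By Theorem 1, part (a) achieves a fraction $1-\varepsilon$ of the throughput region on unit-disk graphs in polynomial time per slot. The hardness results concern the weight in a single time-slot.

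## VIII. Conclusion

Under group interference, an exact MaxWeight schedule has no higher order of complexity than the greedy schedule of [1], which can lose nearly a third of the throughput. The same reduction describes the whole throughput region. Two questions remain open: whether $O(N+n\log n)$ operations suffice for all parameters, and how well MGG performs when arrivals are independent across users.

## References

[1] Z. Qian, F. Wu, Z. Zheng, K. Srinivasan, and N. B. Shroff, "Concurrent channel probing and data transmission in full-duplex MIMO systems," arXiv:1705.08000, 2017.

[2] X. Du, J. Tadrous, and A. Sabharwal, "Multiuser MIMO sequential beamforming with full-duplex training," arXiv:1511.02285, 2015.

[3] J. Mirza, G. Zheng, K.-K. Wong, S. Lambotharan, and L. Hanzo, "On the performance of multiuser MIMO systems relying on full-duplex CSI acquisition," *IEEE Trans. Commun.*, 2018.

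[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[5] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[6] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," *INFOCOM*, 1998.

[7] N. O. Domaniç and C. G. Plaxton, "Scheduling unit jobs with a common deadline to minimize the sum of weighted completion times and rejection penalties," *ISAAC*, 2014.

[8] L. S. Shapley, "Complements and substitutes in the optimal assignment problem," *Naval Res. Logist. Quart.*, 1962.

[9] G. N. Frederickson and D. B. Johnson, "The complexity of selection and ranking in X+Y and matrices with sorted columns," *J. Comput. Syst. Sci.*, 1982.

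[10] C. Joo, X. Lin, and N. B. Shroff, "Greedy maximal matching: Performance limits for arbitrary network graphs under the node-exclusive interference model," *IEEE Trans. Autom. Control*, 2009.

[11] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

[12] S. Barman, "Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem," arXiv:1406.2296, 2014.

[13] A. Dahan, M. Grohe, D. Neuen, and T. Novotný, "Robust graph isomorphism, quadratic assignment and VC dimension," arXiv:2604.12584, 2026.

[14] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph," arXiv:1611.05991, version of October 28, 2026.

[15] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, "Time bounds for selection," *J. Comput. Syst. Sci.*, 1973.

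[16] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, 2001.

[17] B. N. Clark, C. J. Colbourn, and D. S. Johnson, "Unit disk graphs," *Discrete Math.*, 1990.

## Appendix A: Proof of Lemma 1

Let $S=\{s_1\prec\dots\prec s_m\}$. Attributing each blocked mini-slot to the probe that blocks it gives
$$w(\mathbf f(S))=\sum_{j=1}^m\Big[(K-j)Q_{s_j}-\sum_{i<j,\ g(s_i)=g(s_j)}Q_{s_i}\Big].$$
The inner sum is at most $c_{s_j}$, so $F(S)\le w(\mathbf f(S))$. Equality holds if $S$ meets every group in an initial segment of that group under $\prec$.

It remains to find such an $S$ with $w(\mathbf f(S))=w^*$. This structure was established in [1, Lemmas 1–4], and we give a short proof. None of the following moves decreases the weight of a schedule.

1. If $u\prec v$ are in the same group and only $v$ is scheduled, replace $v$ by $u$. User $u$ inherits the rate of $v$, and the other rates do not change.
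2. Replace consecutive entries $(0,u)$ by $(u,0)$. The rate of $u$ rises by one, and the other rates do not change.
3. Replace consecutive users $(v,u)$ with $u\prec v$ by $(u,v)$. If they interfere, no rate changes. Otherwise the weight rises by $Q_u-Q_v\ge0$.

Start from an optimal schedule, and apply each type of move in turn until it no longer applies. This terminates, because the moves respectively reduce the sum of the scheduled users' ranks, the sum of the occupied positions, and the number of inversions. The result has the required form. ∎

## Appendix B: Proof of Lemma 2

Let $V(j)$ be the largest charged weight of a set of $j$ processed users, with $V(0)=0$. We prove two invariants by induction.

1. The first $j$ users of the list attain $V(j)$, and $\Delta_j=V(j)-V(j-1)$.
2. Each gap $\Delta_j-\Delta_{j+1}$ is at least the queue-length of the last processed user.

Let $u$ be the next user, and put $q=Q_u$. Primes denote values after $u$ is processed. Since $u$ comes after every processed user,
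$$V'(j)=\max\{V(j),\ V(j-1)+e_j\}\quad(1\le j\le\ell),\qquad V'(\ell+1)=V(\ell)+e_{\ell+1}.$$

All old gaps are at least $q$, and $e_j-e_{j+1}=q$. So $e_j-\Delta_j$ is nondecreasing in $j$. It follows that $V'(j)=V(j)$ for $j<k$, and $V'(j)=V(j-1)+e_j$ for $j\ge k$. The prefixes of the new list attain these values. Taking differences gives
$$\Delta'_j=\Delta_j\ \ (j<k),\qquad\Delta'_k=e_k,\qquad\Delta'_j=\Delta_{j-1}-q\ \ (j>k),$$
which proves the first invariant.

Only the gaps next to position $k$ are new. When they exist, they satisfy
$$\Delta_{k-1}-e_k\ge e_{k-1}-e_k=q,\qquad e_k-(\Delta_k-q)>q.$$
This proves the second invariant. In particular the gains are nonincreasing, so Step 3 returns a prefix maximizing $V(j)$ over $j\le n$.

For the running time, sort $P$ and store the list in a balanced binary tree with subtree sizes and lazy additive offsets. The condition $e_j>\Delta_j$ is monotone in $j$, so one descent finds $k$. The descent, the insertion and the subtraction from a suffix each take $O(\log|P|)$ operations. ∎

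## Appendix C: Proof of Lemma 4

Add the same $n$ dummy users, with zero queue-length and zero charge, to $P$ and $U$. By (1), padding a set to size $n$ with dummies does not change $F$. Let $\bar S$ be such a padding of $S$.

Among the $n$-element subsets $T$ of the enlarged $U$ with $F(T)=\operatorname{opt}(U)$, choose one maximizing $|T\cap\bar S|$. It suffices to show that $T\cap X=\emptyset$.

Suppose $v\in T\cap X$, and let $u\in P\setminus S$ be a non-dummy user dominating $v$. If $u\notin T$, replace $v$ by $u$. By Lemma 3, $T$ stays optimal. Its overlap with $\bar S$ is unchanged, since neither user lies in $\bar S$. So we may assume $u\in T\setminus\bar S$.

Take matchings of $\bar S$ and of $T$ to the positions $1,\dots,n$ that attain (1). Each matching covers every position. In their union, the alternating path starting at $u$ therefore ends at a user $y\in\bar S\setminus T$. Exchanging the two matchings along this path gives matchings of $\bar S-y+u$ and $T-u+y$ with the same total value. By (1),
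$$F(\bar S-y+u)+F(T-u+y)\ge F(\bar S)+F(T).$$

The set $\bar S-y+u$ lies in the enlarged $P$, so its charged weight is at most $F(\bar S)$. Thus $T-u+y$ is optimal and has larger overlap with $\bar S$, a contradiction. ∎

## Appendix D: Proof of Lemma 5

In $\mathbf f(S)$, a user $u\in S$ loses its own mini-slot, those of earlier users, and those of later neighbors. Its rate is $K-1-|D_u\cap S|$. Hence $w(\mathbf f(S))=W(\mathbf 1_S)$ for $|S|\le K$. Moves 2 and 3 of Appendix A are valid for every undirected graph, so some $\mathbf f(S)$ is optimal.

If $|S|\ge K$, the last user $u$ of $S$ contributes $Q_u(K-|S|)\le0$ to $W(\mathbf 1_S)$. Deleting it does not decrease any other term. So every set can be cut to at most $K-1$ users without decreasing $W$. This gives $S^*$.

Since $u\notin D_u$, the function $W$ is affine in each coordinate. Given $x$, move each coordinate in turn to whichever of $0$ and $1$ gives the larger value. This yields a set $S$ with $W(\mathbf 1_S)\ge W(x)$. Cut it as above and return $\mathbf f(S)$. ∎

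## Appendix E: Proof of Lemma 6

Let $q_1\ge q_2\ge\cdots$ be the queue-lengths, padded with zeros, and put $h=\lfloor K/2\rfloor$. The schedule in Theorem 5(c) has weight at least
$$w_0=(K-h)\sum_{j\le h}q_j,$$
whereas $w^*\le\sum_{j\le K}(K-j)q_j$.

Both bounds are linear in $q$. It therefore suffices to compare them when $q$ consists of $k$ ones followed by zeros. If $k\le h$, then $w_0\ge Kk/2$, and the upper bound is at most $Kk$. If $k>h$, then $w_0=h(K-h)\ge K(K-1)/4$, and the upper bound is at most $K(K-1)/2$. Hence $w_0\ge w^*/2$.

Finally, $|S^*|\le K-1\le2h$, so
$$K\sum_{u\in S^*}Q_u\le2K\sum_{j\le h}q_j\le4w_0\le4w^*.\qquad∎$$
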